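\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ones}{\mathbf{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Time Bounds for Simulated Annealing\\ under Linear and Quadratic Cardinality Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the penalties in the QUBO encoding of the sparsest $k$-subgraph problem control the running time of simulated annealing on the random graph $G(n,p)$, for fixed $p$ and $k$ proportional to $n$. The annealer starts at random, proposes uniformly random single flips, and may choose its temperature adaptively. The linear and the quadratic penalty enter through one number $b$, which we call the slack. To find a $k$-subgraph with $s$ edges fewer than average, the best schedule needs $\exp((1+o(1))\,bs/\sigma^2)$ steps, with an explicit $\sigma^2=\Theta(n^2)$, provided that $n\ln n\le s\ll n^{3/2}$ and $n^2\ln n/s\ll b\ll s$. A constant temperature attains this bound. To reach a small constant fraction of the optimal saving, the annealer needs $\exp(\Theta(\sqrt n))$ steps under the penalties of Ku\v{z}el, Koniorczyk and Povh, and $\exp(\Omega(n))$ steps under the general-purpose bounds they improve upon. Under an explicit exact encoding, whose quadratic penalty may be arbitrarily large, $O(n)$ steps suffice.
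\end{abstract}

\section{Introduction}

A cardinality constraint $\ones^\top x=k$ is usually passed to a solver for quadratic unconstrained binary optimization (QUBO) by adding $\eta(\ones^\top x-k)^2$ to the objective, possibly together with a linear term $-\lambda(\ones^\top x-k)$. The encoding is \emph{exact} if all its minimizers are feasible. Exactness, however, says nothing about the time a heuristic needs to find a good solution.

Lasserre~\cite{Las} and Gusmeroli and Wiegele~\cite{GW} gave general sufficient values of $\eta$. For the sparsest $k$-subgraph problem (SkS), Ku\v{z}el, Koniorczyk and Povh~\cite{KKP} derived two much smaller choices, called T1 and T2. They also found that these are still poorly suited to simulated annealing. In their experiments it solved at most $8.5\%$ of the instances under T1 or T2, and all of them when the penalties were tuned iteratively. Their explanation is a barrier, growing with $\eta$, between neighboring feasible solutions. This argument concerns one move at one temperature. It leaves open whether a better schedule can compensate for the barrier, and how much can be gained by improving the penalties further.

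The influence of penalties on heuristics has also been studied by Awai et al.~\cite{Awai}, who evaluate augmented Lagrangian encodings on Ising machines, and by Alessandroni et al.~\cite{Ales}, who choose penalty weights with guarantees for exact Gibbs samplers. Neither gives a bound on the running time of annealing. In the sampling literature, Anari, Koehler and Vuong~\cite{AKV} handle an arbitrarily strong quadratic confinement of the cardinality at high temperature by replacing single flips with a different walk. Mikulincer and Sohn~\cite{MS} prove fast mixing of single-flip dynamics in the presence of a negative rank-one interaction, in a range of its strength. These results concern a fixed temperature. The classical role of barrier heights in cooling is described by Hajek~\cite{Haj}, for a fixed instance and time tending to infinity. Lower bounds that hold for all schedules from a natural starting point are scarce. The closest to ours are those of Chen, Mikulincer, Reichman and Wein~\cite{CMRW}, who prove such bounds, including for adaptive schedules, on specially constructed independent set instances.

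In the present paper we answer both questions for single-flip annealing on dense random graphs. The decisive quantity is the \emph{slack} $b$: the smaller of the expected increases of the QUBO objective when one vertex is added to or removed from a feasible solution. We prove a lower bound on the running time for every adaptive schedule. In the range stated in the abstract, a constant temperature matches it, including the leading constant of the exponent. It follows that no schedule gives a polynomial running time under T1 or T2 when the target is a constant fraction of the optimal saving. It also follows that the size of $\eta$ is not itself the obstacle. Keeping the $\eta$ of T1 and changing only $\lambda$ preserves exactness, and reduces the time needed for a small constant fraction from $\exp(\Theta(\sqrt n))$ to $O(n)$.

The proof follows the drift of two observables, in the spirit of the bounding flows of Ben Arous, Gheissari and Jagannath~\cite{BGJ}. The main difficulty is that an adaptive schedule can wait for a very long time until unusual vertices appear, and then cool down to exploit them.

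Section~\ref{sec:slack} defines the slack and states the main result. Section~\ref{sec:graph} collects properties of the random graph, and Section~\ref{sec:dyn} analyzes the dynamics. Section~\ref{sec:compare} compares the known penalty bounds, and Section~\ref{sec:summary} summarizes the results and their limits.

\section{Penalty Encodings and Their Slack}\label{sec:slack}

Fix $p,\kappa\in(0,1)$, and put $k=\lfloor\kappa n\rfloor$ and $q=p(1-p)$. Let $A$ be the adjacency matrix of $G\sim G(n,p)$. We write $\ones$ for the all-ones vector and $|x|=\ones^\top x$ for the \emph{level} of $x\in\{0,1\}^n$. The vector $x$ is \emph{feasible} if $|x|=k$. Norms are Euclidean or spectral. Unless a subscript indicates otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $p$ and $\kappa$. We assume throughout that $n$ is large.

The encoding of SkS studied in~\cite{KKP} is
\[
f(x)=\tfrac12x^\top Ax-\lambda(|x|-k)+\eta(|x|-k)^2 .
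\]
We separate its mean from its fluctuation by setting
\[
W=p(\ones\ones^\top-I)-A,\qquad g(x)=\tfrac12x^\top Wx,\qquad
U(l)=p\tbinom l2-\lambda(l-k)+\eta(l-k)^2 .
\]
Then $f(x)=U(|x|)-g(x)$. The \emph{saving} $g(x)$ is the amount by which the subgraph induced by $x$ has fewer edges than expected, and SkS asks for a feasible $x$ of maximum saving. Flipping vertex $v$ changes the saving by
\[
d_v(x)=(1-2x_v)(Wx)_v .
\]
The \emph{slack} of $(\lambda,\eta)$ is $b=\min\{b_+,b_-\}$, where
\begin{equation}\label{eq:slack}
b_+=U(k+1)-U(k)=pk-\lambda+\eta,\qquad b_-=U(k-1)-U(k)=\lambda+\eta-p(k-1).
\end{equation}
If $b>0$, then $U$ is convex, so every step away from level $k$ raises $U$ by at least $b$.

\begin{proposition}\label{prop:exact}
If $b>\|W\|\sqrt{n/\min\{k,n-k\}}$, then every single-flip local minimizer of $f$ is feasible. In particular, the encoding is exact.
\end{proposition}
\begin{proof}
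At an infeasible $x$, at least $\min\{k,n-k\}$ flips lead towards level $k$. Since $\sum_vd_v(x)^2\le n\|W\|^2$, one of them has $|d_v(x)|<b$. This flip decreases $f$.
\end{proof}

As $\|W\|\le C\sqrt n$ with high probability, a slack of order $\sqrt n$ suffices for exactness.

We now specify the inner solver. The initial state $X_0$ is uniform on $\{0,1\}^n$. In each step the \emph{schedule} chooses an inverse temperature $\theta\in[0,\infty)$, which may depend on $G$, on the whole past, and on auxiliary randomness. Then an independent uniform vertex is proposed. It is flipped with probability $\min\{1,e^{-\theta\Delta}\}$, where $\Delta$ is the resulting change of $f$. Cooling and reheating are special cases. So is the trajectory of each replica in parallel tempering with random starts, if exchanges are viewed as exchanges of temperatures.

Let $T_s$ be the first time $t$ at which $X_t$ is feasible and $g(X_t)\ge s$. Put
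\[
\sigma^2=\frac{q\,k^2(n^2-k^2)}{2n^2}=(1+o(1))\,\tfrac12\,q\kappa^2(1-\kappa^2)\,n^2 .
\]
In our main result, $\PP$ refers to the randomness of the solver on a given graph.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2]$ there is $\eps>0$ such that, with probability $1-o(1)$ over $G$, the following holds for all $\lambda,\eta,s$ with
\[
n\ln n\le s\le\eps n^{3/2}\qquad\text{and}\qquad bs\ge n^2/\eps .
\]
\begin{enumerate}
\item[(a)] For every schedule and every integer $t\ge1$,
\[
\PP(T_s\le t)\le t\left(\eps^{-1}e^{-(1-\delta)bs/\sigma^2}+e^{-\eps s^2/n^2}\right).
\]
\item[(b)] For the constant schedule $\theta=(1+\delta)s/\sigma^2$,
\[
\PP\left(T_s\le\eps^{-1}n\,e^{(1+\delta)bs/\sigma^2}\right)\ge1-e^{-\eps s^2/n^2}.
\]
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}. Let $t^*(s)$ be the least $t\ge1$ for which some schedule has $\PP(T_s\le t)\ge1/2$.

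\begin{corollary}\label{cor:sharp}
If $n\ln n\le s=o(n^{3/2})$, $b=o(s)$ and $bs/(n^2\ln n)\to\infty$, then, in probability,
\[
\ln t^*(s)=(1+o(1))\,\frac{bs}{\sigma^2}.
\]
\end{corollary}
\begin{proof}
For each fixed $\delta$ the hypotheses of Theorem~\ref{thm:main} eventually hold. Moreover, $\ln n=o(bs/\sigma^2)$ and $bs/\sigma^2=o(s^2/n^2)$.
\end{proof}

\section{Properties of the Random Graph}\label{sec:graph}

Besides the inequalities of Hoeffding, Azuma and Chernoff, we use three standard bounds.
\begin{itemize}
\item Talagrand~\cite{Tal}: a convex $L$-Lipschitz function of independent variables, each confined to an interval of length one, deviates from its median by at least $u$ with probability at most $4e^{-u^2/(4L^2)}$.
\item Freedman~\cite{Fre}: a martingale started at zero, with increments at most $a$ in absolute value and total conditional variance at most $V$, ever reaches absolute value $u$ with probability at most $2\exp(-u^2/(2V+2au/3))$.
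\item Hanson--Wright~\cite{RV}: for a uniform sign vector $z$ and a fixed matrix $W$ with zero diagonal, $\PP(|z^\top Wz|\ge u)\le2\exp(-c\min\{u^2/\|W\|_F^2,\,u/\|W\|\})$.
\end{itemize}

Put $w=W\ones$. A feasible $x$, with $h=Wx$, is \emph{$\zeta$-typical} if
\begin{equation}\label{eq:typ}
\Bigl|\sum_{v\in I}h_vy_v-qk|I|\Bigr|\le\zeta n^2
\qquad\text{and}\qquad
\sum_v\bigl(|h_v|-\sqrt n/\zeta\bigr)_+^2\le\zeta n^2
\end{equation}
for both $y\in\{h,w\}$ and both sets $I=\{v:x_v=0\}$ and $I=\{v:x_v=1\}$.

\begin{lemma}\label{lem:graph}
For every sufficiently small $\zeta>0$ there is $c_\zeta>0$ such that, with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] for all $1\le r\le n$, every submatrix of $W$ with at most $r$ rows and at most $r$ columns has squared norm at most $Cr\ln(en/r)$;
\item[(b)] $|\ones^\top W\ones|\le n\sqrt{\ln n}$;
\item[(c)] at most $e^{-c_\zeta n}\binom nk$ feasible vectors fail to be $\zeta$-typical.
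\end{enumerate}
\end{lemma}
\begin{proof}
(a) For unit vectors $y,z$, Hoeffding's inequality gives $\PP(y^\top Wz\ge u)\le e^{-u^2}$. There are at most $(en/r)^{2r}$ submatrices of size $r\times r$. The norm of each is at most twice the maximum of $y^\top Wz$ over two $\frac14$-nets of size at most $9^r$. For large $C$, the failure probability is thus at most $\sum_r(en/r)^{-r}=o(1)$.

(b) This is Chebyshev's inequality.

(c) Fix a feasible $x$, one of the two sets $I$, and $z\in\{x,\ones-x,\ones\}$. As a function of the entries above the diagonal, $\|(Wz)_I\|$ is convex and $\sqrt{2n}$-Lipschitz. Its second moment is $q|I||z|+O(n)$. By Talagrand's inequality, its square is within $\zeta n^2/2$ of $q|I||z|$, except with exponentially small probability. The identity $2h_vw_v=w_v^2+h_v^2-(w_v-h_v)^2$ now gives the first condition in~\eqref{eq:typ}.

The second sum in~\eqref{eq:typ} is the squared distance from $Wx$ to a cube. This distance is also convex and $\sqrt{2n}$-Lipschitz, and its second moment is at most $(\zeta^2/n)\sum_v\EE h_v^4\le C\zeta^2n^2$. Hence a fixed $x$ is atypical with exponentially small probability. Markov's inequality completes the proof.
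\end{proof}

From now on $G$ is a fixed graph with these properties. In particular,
\begin{equation}\label{eq:norm}
\|W\|\le C\sqrt n,\qquad \|Wx\|\le Cn\quad\text{for all }x\in\{0,1\}^n .
\end{equation}
The next lemma holds for all paths, so it does not matter how a schedule produces them. Its proof is a dyadic decomposition of Rademacher--Menshov type.

\begin{lemma}\label{lem:jump}
Let $x^0,\dots,x^n$ be binary vectors such that consecutive ones differ in at most one coordinate, and let $u\ge C\sqrt n$. Let $J_v$ be the largest number of intervals $[i,j]$ with disjoint interiors such that $|(Wx^j-Wx^i)_v|\ge u$. Then $\sum_vJ_v\le Cn^2/u^2$.
\end{lemma}
\begin{proof}
For each power of two $r\le n$, put $u_r=(u/13)(r/n)^{1/4}$. Then $2\sum_ru_r<u$. Consider a dyadic block $[ar,(a+1)r]\subseteq[0,n]$ and its increment $z=x^{(a+1)r}-x^{ar}$. This vector has at most $r$ nonzero entries, all equal to $\pm1$. Call the block \emph{large} for $v$ if $|(Wz)_v|\ge u_r$.

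Suppose the block is large for all vertices of a set $D$ with $|D|\le r$. Lemma~\ref{lem:graph}(a) and the bound $\ln(en/r)\le4(n/r)^{1/4}$ give $|D|u_r^2\le Crn(r/n)^{3/4}$, that is,
\[
|D|\le Cr\,(n/u^2)\,(r/n)^{1/4}.
\]
If $u/\sqrt n$ is large enough, the right-hand side is less than $r$. Therefore the same bound holds for the set of all vertices for which the block is large. Summing over at most $n/r$ blocks and over $r$ gives at most $Cn^2/u^2$ large pairs of a block and a vertex.

Every interval splits into dyadic blocks with at most two of each length. Hence each interval counted by $J_v$ contains a block that is large for $v$.
\end{proof}

\section{Penalties and the Annealing Dynamics}\label{sec:dyn}

We compare the schedule with a reference inverse temperature $\beta$. Throughout this section, $R\ge1$ is a constant, $\eps>0$ is sufficiently small in terms of $R$ and the other constants that appear, and
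\begin{equation}\label{eq:standing}
\frac{\ln n}{n}\le\beta\le\frac{\eps}{\sqrt n},\qquad \beta b\ge\frac1\eps,\qquad \tau:=\frac R\beta\le\frac b2 .
\end{equation}
A flip of $v$ at $x$ is \emph{steep} if $d_v(x)>\tau$.

The \emph{censored} process rejects every non-steep proposal that is made at a feasible state with $\theta>\beta$. The original process accepts such a proposal with probability at most $e^{-\beta(b-\tau)}$. Using the same random choices for both, we obtain
\begin{equation}\label{eq:censor}
\PP(\text{the two processes differ within $t$ steps})\le t\,e^{R-\beta b}.
\end{equation}
Censoring has no effect on the constant schedule $\theta=\beta$.

We study the censored process through its accepted flips, which we call \emph{moves}. We may assume that there are infinitely many, by setting $\theta=0$ after the time horizon of interest if necessary. Let $Y_i$ be the state after $i$ moves. Let $\cF_i$ contain the history before the step in which move $i+1$ occurs, the value of $\theta$ in that step, and the fact that the step is accepted. It does not contain the flipped vertex. Given $\cF_i$, that vertex has the law $\pi_v=a_v/S$, where $a_v$ is the acceptance probability of $v$ and $S=\sum_va_v$.

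\subsection{The Law of a Single Move}

\begin{lemma}\label{lem:move}
Put $x=Y_i$ and $d_v=d_v(x)$. There are $\cF_i$-measurable rates $\alpha_0,\alpha_1\in[0,C/n]$ such that the numbers $\gamma_v:=\alpha_{x_v}$ have the following properties.
\begin{enumerate}
\item[(a)] If $x$ is infeasible, then $\pi_v\le C/n$ and $|\pi_v-\gamma_v|\le C|d_v|/(bn)$ for all $v$. The rate of flips towards level $k$ is at least $1/n$, and the other rate is at most $Ce^{-\theta b}/n$.
\item[(b)] If $x$ is feasible, then $\pi_v=\gamma_ve^{\theta d_v}$ for all non-steep $v$. If moreover $\theta>\beta$, then $\alpha_0=\alpha_1=0$.
\item[(c)] In all cases $\pi_v\le C_R/n$ for non-steep $v$, and
\[
\sum_{v\ \mathrm{non\text{-}steep}}|\pi_v-\gamma_v|+\sum_{v\ \mathrm{steep}}\gamma_v\le C_R\,\eps .
\]
\end{enumerate}
Furthermore, $S\ge cne^{-\beta b}$ at every state if $\theta=\beta$.
\end{lemma}
\begin{proof}
(a) Let $a_v^\circ$ be the acceptance probability with $d_v$ replaced by zero, and put $\gamma_v=a_v^\circ/S$. Thus $a_v^\circ=1$ for flips towards level $k$, and $a_v^\circ=e^{-\theta b'}$ with some $b'\ge b$ for the others.

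We claim that $|a_v-a_v^\circ|\le2|d_v|/b$. This is trivial if $|d_v|\ge b/2$. Otherwise the difference is zero for a flip towards $k$, and at most $\theta|d_v|e^{-\theta b/2}\le|d_v|/b$ for a flip away from $k$. By~\eqref{eq:norm}, at most $Cn^2/b^2\le C\eps^4n$ vertices have $|d_v|\ge b/2$. At least $\min\{k,n-k\}$ flips lead towards $k$, so $cn\le S\le n$. This proves (a).

(b) The case $\theta>\beta$ is the definition of censoring. For $\theta\le\beta$ put $\alpha_0=e^{-\theta b_+}/S$ and $\alpha_1=e^{-\theta b_-}/S$. The formula for $\pi_v$ holds because $d_v\le\tau<b$. All but $C\eps^2n$ vertices have $|d_v|\le1/\beta$, so $S\ge cne^{-\theta b_+}$ and $S\ge cne^{-\theta b_-}$. This bounds the rates. Together with (a), it also gives the last assertion of the lemma.

(c) If $\theta\le\beta$ and $d\le\tau$, then $e^{\theta d}\le e^R$ and $|e^{\theta d}-1|\le e^R\beta|d|$. It remains to note that $\sum_v|d_v|\le Cn^{3/2}$, that $1/b\le\eps\beta$, and that at most $C\eps^2n$ vertices are steep.
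\end{proof}

\subsection{Steep Moves}

Lemma~\ref{lem:move} gives no control over steep moves from feasible states, so we separate them from the rest. Divide the moves into consecutive \emph{windows} of length $n$. Within a window, relabel the states as $Y_0,\dots,Y_n$.

We define increasing sets $M_i$ of \emph{marked} vertices and a \emph{shadow} path $\tilde Y_i$. Put $\tilde Y_0=Y_0$. The set $M_i$ consists of all $v$ such that
\[
\max\bigl\{|w_v|,\ |(WY_j)_v|,\ |(W\tilde Y_j)_v|\bigr\}>\tau\quad\text{for some }j\le i .
\]
The shadow performs move $i+1$ if its vertex is not in $M_i$, and stays put otherwise. Thus $Y_i$ and $\tilde Y_i$ agree outside $M_i$, and every vertex that is steep at $Y_i$ lies in $M_i$.

For a marked $v$, either $|w_v|>\tau$, or $|(WY_0)_v|>\tau/2$, or the $v$-th coordinate of $WY_j$ or of $W\tilde Y_j$ changes by more than $\tau/2$ during the window. By~\eqref{eq:norm} and Lemma~\ref{lem:jump}, we therefore always have
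\begin{equation}\label{eq:marked}
|M_n|\le Cn^2/\tau^2=C\beta^2n^2/R^2\le C\eps^2n .
\end{equation}

\begin{lemma}\label{lem:steep}
Fix $\chi>0$. If $\eps$ is small enough, then a given window contains at most $\chi n$ steep moves, except with probability $e^{-c_\chi n}$.
\end{lemma}
\begin{proof}
A non-steep move at a marked vertex has conditional probability at most $C_R\eps^2$. By Azuma's inequality there are at most $\chi n/2$ such moves, except with probability $e^{-c_\chi n}$.

At most $|M_n|$ steep moves are the first steep move of their vertex in the window. For any other steep move, consider the preceding flip of the same vertex $v$. If that flip was not steep, it is one of the moves just counted. If it was steep, then $d_v<-\tau$ immediately after it, so $(WY_j)_v$ changed by more than $2\tau$ between the two flips. By Lemma~\ref{lem:jump}, this happens at most $C\eps^2n$ times in total.
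\end{proof}

\subsection{The Visited States Are Typical}

The schedule can influence whether the next move adds or removes a vertex. We show that this freedom does not let it steer towards a small set of states.

\begin{lemma}\label{lem:steer}
Let $Z_0$ be uniform on $\{0,1\}^n$. In each trial, a bit $\xi$ is chosen as an arbitrary function of the past and of auxiliary randomness. Then an independent uniform vertex $u$ is drawn, and coordinate $u$ is set to $\xi$. For every $y\in\{0,1\}^n$, the resulting states satisfy
\[
\PP(Z_j=y\text{ for some }j\le m)\le(n+1)^2e^{m/n}\Big/\binom n{|y|}.
\]
\end{lemma}
\begin{proof}
Put $r=|y|$. For a vector $x$ with $l=|x|$ and $a=x^\top y$, define
\[
V(x)=\frac{\binom nl}{(l+1)(n-l+1)\binom ra\binom{n-r}{l-a}} .
\]
Conditionally on $|Z_0|=l$, the overlap $a$ is hypergeometric and takes at most $l+1$ values. Hence $\EE V(Z_0)\le1$.

Suppose $\xi=1$. With probability $l/n$ nothing changes. With probability $(r-a)/n$, both $a$ and $l$ increase, and $V$ is multiplied by
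\[
\frac{(a+1)(n-l+1)}{(r-a)(l+2)} .
\]
The remaining case is the same with $(r,a)$ replaced by $(n-r,l-a)$. The expected factor is therefore at most
\[
\frac ln+\frac{n-l+1}{n}\cdot\frac{(a+1)+(l-a+1)}{l+2}=1+\frac1n .
\]
The same holds for $\xi=0$, since $V(\ones-x)=V(x)$. Thus $(1+1/n)^{-j}V(Z_j)$ is a nonnegative supermartingale. As $V(y)\ge\binom nr/(n+1)^2$, the maximal inequality proves the claim.
\end{proof}

\begin{lemma}\label{lem:typical}
Fix $R$ and $\zeta$. If $\eps$ is small enough, there is $c'>0$ such that, for every schedule and every $i\ge0$,
\[
\PP(Y_i\text{ is feasible and not $\zeta$-typical})\le e^{-c'n}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the set of vectors within Hamming distance $5\chi n$ of an atypical feasible vector. By Lemma~\ref{lem:graph}(c), we can fix $\chi>0$ so small that
\begin{equation}\label{eq:nbhd}
\sum_{y\in\mathcal N}\binom n{|y|}^{-1}\le e^{-c_\zeta n/2}.
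\end{equation}
Put $m=\lceil2/\chi\rceil n$ and $i_0=\max\{0,i-m\}$. We couple the moves $i_0+1,\dots,i$ to a process $Z$ as in Lemma~\ref{lem:steer}. It starts at $Y_0$ if $i_0=0$, and at an independent uniform vector otherwise.

Before a move from $x=Y_j$, given $\cF_j$, perform trials on $Z$ in which $\xi=1$ has probability $\alpha_0/(\alpha_0+\alpha_1)$. Use a fair coin if both rates vanish. Stop at the first trial with $x_u\ne\xi$, and call its vertex $v^\circ$. If $\Gamma:=\sum_v\gamma_v>0$, then $v^\circ$ has the law $\gamma/\Gamma$. Each trial then stops with probability $\Gamma/(n(\alpha_0+\alpha_1))$, which is at least $c$ by Lemma~\ref{lem:move}. With the fair coin this probability is $1/2$.

Now draw the actual vertex $v$, with law $\pi$, by a maximal coupling with $v^\circ$. Call the move a \emph{mismatch} if $v\ne v^\circ$. By Lemma~\ref{lem:move}(c), a non-steep mismatch has conditional probability at most $2C_R\eps$.

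For small $\eps$, the following statements hold except with exponentially small probability.
\begin{itemize}
\item There are at most $2\chi n$ mismatches. Here we use Azuma's inequality for the non-steep ones. For the steep ones we apply Lemma~\ref{lem:steep}, with a smaller parameter, to each of the at most $m/n+1$ windows involved.
\item There are at most $Cm$ trials, by Chernoff's inequality.
\item If $i_0>0$, then at most $\chi n$ vertices are never drawn in a trial. Indeed, there are at least $m$ trials, so the failure probability is at most $2^ne^{-\chi m}\le e^{-n}$.
\end{itemize}

Consider a vertex that is neither $v$ nor $v^\circ$ in any mismatch. At the end of a move during which it was drawn, it has the same value in $Y$ and in $Z$, and this agreement persists. If $i_0=0$, it agrees from the start. Hence the final state of $Z$ is within distance $5\chi n$ of $Y_i$. If $Y_i$ is feasible and atypical, then $Z$ has visited $\mathcal N$ within $Cm$ trials. By Lemma~\ref{lem:steer} and~\eqref{eq:nbhd}, this has probability at most $(n+1)^2e^{Cm/n}e^{-c_\zeta n/2}$.
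\end{proof}

\subsection{The Saving Attainable at a Given Temperature}

\begin{proposition}\label{prop:track}
For every $\delta>0$ there are constants $R,K,\zeta,\eps,c_\delta>0$ such that, under~\eqref{eq:standing}, the censored process has the following properties.
\begin{enumerate}
\item[(a)] For every schedule and every $t\ge1$,
\[
\PP\Bigl(\max_{i\le t}g(Y_i)>(1+\delta)\beta\sigma^2\Bigr)\le t\,e^{-c_\delta\beta^2n^2}.
\]
\item[(b)] For the constant schedule $\theta=\beta$, with probability at least $1-e^{-c_\delta\beta^2n^2}$ some feasible $Y_i$ with $i\le Kn$ has $g(Y_i)\ge(1-\delta)\beta\sigma^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\omega>0$, small in terms of $\delta$. Put $R=1/\omega$, and let $K$ be an even integer exceeding a large multiple of $\ln(1/\omega)$. Then choose $\zeta$, and finally $\eps$, sufficiently small. Along with $g$ we follow the linear function $F(x)=w^\top x$. By~\eqref{eq:norm} and~\eqref{eq:marked},
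\begin{equation}\label{eq:shadow}
|F(Y_i)-F(\tilde Y_i)|+|g(Y_i)-g(\tilde Y_i)|\le Cn\sqrt{|M_i|}=O(\omega\beta n^2).
\end{equation}

\emph{Step 1: the drift.} Write $x=Y_i$, $\tilde x=\tilde Y_i$, $M=M_i$, $h=Wx$ and $\tilde h=W\tilde x$. Put
\[
\rho=\alpha_0+\alpha_1,\qquad \Gamma=\sum_v\gamma_v,\qquad
B=\begin{cases}qk\theta\,\Gamma&\text{if $x$ is feasible,}\\0&\text{otherwise.}\end{cases}
\]
We claim that, whenever $x$ is infeasible or $\zeta$-typical,
\begin{align}
\EE[F(\tilde Y_{i+1})-F(\tilde x)\mid\cF_i]&=-\rho F(\tilde x)+B+O(\omega\beta n),\label{eq:driftF}\\
\EE[g(\tilde Y_{i+1})-g(\tilde x)\mid\cF_i]&=-2\rho g(\tilde x)+\alpha_0F(\tilde x)+B+O(\omega\beta n).\label{eq:driftg}
\end{align}
Both expectations have the form $\sum_{v\notin M}\pi_v(1-2x_v)y_v$, with $y=w$ and $y=\tilde h$ respectively. In both cases $\|y\|\le Cn$.

First take $\gamma_v$ in place of $\pi_v$. Since $x$ and $\tilde x$ agree outside $M$, the sum equals
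\[
\alpha_0\ones^\top y-\rho\,\tilde x^\top y+O\bigl(\sqrt{|M|}\bigr).
\]
The error is $O(\omega\beta n)$, and $\alpha_0\ones^\top w=O(\sqrt{\ln n})=o(\beta n)$. Also $\ones^\top\tilde h=F(\tilde x)$ and $\tilde x^\top\tilde h=2g(\tilde x)$. This gives all terms except $B$.

It remains to evaluate the sum with $\pi_v-\gamma_v$. If $x$ is infeasible, Lemma~\ref{lem:move}(a) bounds it by $C\|h\|\|y\|/(bn)\le C\eps\beta n$. If $x$ is feasible and $\theta>\beta$, it vanishes, and so does $B$.

Let $x$ be typical and $\theta\le\beta$. Put $D=M\cup\{v:|h_v|>\sqrt{n/\eps}\}$. Then $|D|\le C\eps n$, so the second condition in~\eqref{eq:typ} gives $\|h_D\|\le2\sqrt\zeta\,n$. We have $|\theta d_v|\le R$ outside $M$ and $|\theta d_v|\le\sqrt\eps$ outside $D$. Using $(1-2x_v)d_v=h_v$, we obtain
\[
\Bigl|\sum_{v\notin M}\gamma_v(e^{\theta d_v}-1)(1-2x_v)y_v-\theta\sum_v\gamma_vh_vy_v\Bigr|
\le\frac{C_R\beta}{n}\bigl(\sqrt\eps\,\|h\|+\|h_D\|\bigr)\|y\|=O(\omega\beta n).
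\]
As $\|h-\tilde h\|\le C\sqrt{n|M|}\le C\eps n$, replacing $y=\tilde h$ by $h$ costs $O(\eps\beta n)$. The first condition in~\eqref{eq:typ} now gives $\theta\sum_v\gamma_vh_vy_v=B+O(\zeta\beta n)$. This proves the claim.

\emph{Step 2: good windows.} We add the index $i$ to the quantities of Step~1. A window is \emph{good} if all its feasible states are $\zeta$-typical and the following two conditions hold for every subinterval $I$ of its moves.
\begin{enumerate}
\item[(i)] The total increments of $F(\tilde Y_i)$ and of $g(\tilde Y_i)$ over $I$ differ from the sums of their conditional expectations by at most $\omega\beta n^2$.
\item[(ii)] For $l\in\{k-1,k,k+1\}$, the numbers of additions and of removals made from level $l$ during $I$ are within $3\omega n$ of, respectively,
\[
(n-l)\sum_{i\in I:\,|Y_i|=l}\alpha_{0,i}\qquad\text{and}\qquad l\sum_{i\in I:\,|Y_i|=l}\alpha_{1,i}.
\]
\end{enumerate}
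The increments in (i) are at most $\tau=R/\beta$ in absolute value. Their conditional second moments are at most $(C_R/n)\|y\|^2\le C_Rn$. By Freedman's inequality, (i) fails with probability at most $4e^{-c_\omega\beta^2n^2}$. Condition (ii) follows, with exponentially small failure probability, from Lemma~\ref{lem:move}(c) and Azuma's inequality for the non-steep moves, together with Lemma~\ref{lem:steep}. Lemma~\ref{lem:typical} covers typicality. Since $\ln^2n\le\beta^2n^2\le n$, each window is good except with probability $e^{-c_\omega\beta^2n^2}$, after decreasing $c_\omega$.

Let $N$ be the number of moves in $I$ that start at a feasible state. Each excursion from level $k$ contains exactly one addition from level $k-1$ or $k$, and exactly one removal from level $k$ or $k+1$. Hence (ii) gives
\begin{equation}\label{eq:counts}
\sum_I\alpha_{0,i}\ge\frac N{n-k}-O(\omega),\qquad
\sum_I\alpha_{1,i}\ge\frac Nk-O(\omega),\qquad
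\sum_IB_i\le qk\beta N+O(\omega\beta n^2).
\end{equation}
Define
\[
F^*=\frac{q\beta k^2(n-k)}{n},\qquad g^*=\frac{n+k}{2n}F^*=\beta\sigma^2 .
\]
These numbers satisfy $F^*\le2g^*$ and
\[
F^*\Bigl(\frac1{n-k}+\frac1k\Bigr)=qk\beta=\frac{2g^*-F^*}{n-k}+\frac{2g^*}{k}.
\]
Therefore~\eqref{eq:counts} implies
\begin{equation}\label{eq:balance}
\sum_I(B_i-\rho_iF^*)\le O(\omega\beta n^2),\qquad
\sum_I(B_i+\alpha_{0,i}F^*-2\rho_ig^*)\le O(\omega\beta n^2).
\end{equation}

\emph{Step 3: contraction.} Suppose that $u_{i+1}=(1-r_i)u_i+z_i$ with $r_i\in[0,1]$, and that the sum of the $z_i$ over every subinterval is at most $E\ge0$. The weights $\prod_{j<l<i}(1-r_l)$ are nondecreasing in $j$ and at most one, so summation by parts gives
\[
u_i\le(u_0)_+\prod_{j<i}(1-r_j)+E .
\]
We use this with $r_i=\rho_i$ for $F$ and $r_i=2\rho_i$ for $g$. No two consecutive states are both feasible, and $\rho_i\ge1/n$ at infeasible states. Thus $\sum\rho_i\ge1/3$ in every window.

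Let $\phi$ be one of $\pm F,\pm g$, and let $\phi^*$ be a number. Suppose that $u_i=\phi(\tilde Y_i)-\phi^*$ satisfies such a recursion in each of a sequence of consecutive windows. Let $u$ be the value of $\phi-\phi^*$ at the start of the sequence. Using~\eqref{eq:shadow} to pass between the shadow and the true path, and summing a geometric series, we get
\begin{equation}\label{eq:contract}
\phi(Y_i)-\phi^*\le e^{-j/3}u_++O(E+\omega\beta n^2)
\end{equation}
for all states after the first $j$ windows of the sequence.

\emph{Step 4: proof of (a).} The initial state is $(\ones+z)/2$ for a uniform sign vector $z$. Its values of $F$ and $g$ are
\[
\tfrac12\ones^\top w+\tfrac12w^\top z\qquad\text{and}\qquad\tfrac18\ones^\top w+\tfrac14w^\top z+\tfrac18z^\top Wz .
\]
By Lemma~\ref{lem:graph}(b) and the Hoeffding and Hanson--Wright inequalities, these are at most $F^*$ and $g^*$ in absolute value, except with probability $e^{-c\beta^2n^2}$.

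Assume this, and assume that the first $\lceil t/n\rceil$ windows are good. By~\eqref{eq:driftF}, condition (i) and~\eqref{eq:balance}, we can apply~\eqref{eq:contract} to $F-F^*$ with $E=O(\omega\beta n^2)$. So $F\le F^*+O(\omega\beta n^2)$ throughout, on both the true path and the shadow. It follows that $\alpha_{0,i}F(\tilde Y_i)\le\alpha_{0,i}F^*+O(\omega\beta n)$. The same argument with~\eqref{eq:driftg} now gives $g\le g^*+O(\omega\beta n^2)$ throughout. For small $\omega$, a union bound proves (a).

\emph{Step 5: proof of (b).} Let $\theta=\beta$. Assume that the initial bounds of Step~4 hold and that the first $K$ windows are good. Since $|B_i|\le C\beta n$, applying~\eqref{eq:contract} with $\phi^*=0$ to $\pm F$ and then to $\pm g$ shows that $|F|,|g|\le C\beta n^2$ in these windows.

By Lemma~\ref{lem:move}(a), a move from an infeasible state leads away from level $k$ with conditional probability at most $Ce^{-1/\eps}+C\eps^2$. So, except with exponentially small probability, at most $\omega n$ of the first $Kn$ moves are of this kind. Then level $k$ is reached in the first window, because the initial distance is at most $\max\{k,n-k\}\le(1-2\omega)n$. After that, all but $2\omega n$ moves start or end at level $k$.

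Consider the terms dropped in deriving the first two bounds of~\eqref{eq:counts}. Those at levels outside $\{k-1,k,k+1\}$ now sum to $O(\omega)$, since the rates are at most $C/n$. The terms $\alpha_{0,i}$ at level $k+1$ and $\alpha_{1,i}$ at level $k-1$ sum to $O(\omega)$ by (ii). As $\theta=\beta$, all three relations in~\eqref{eq:counts} thus hold as equalities, with the same errors, from the second window on. Hence both sums in~\eqref{eq:balance} are $O(\omega\beta n^2)$ in absolute value.

Applying~\eqref{eq:contract} to $\pm(F-F^*)$ shows that $|F-F^*|=O(\omega\beta n^2)$ after $K/2$ windows. Applying it from then on to $\pm(g-g^*)$ shows that $|g-g^*|=O(\omega\beta n^2)$ throughout the last window. That window contains a feasible state, which proves (b).
\end{proof}

\subsection{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use $\beta=(1-\delta)s/\sigma^2$ for (a) and $\beta=(1+\delta)s/\sigma^2$ for (b). Since $cn^2\le\sigma^2\le n^2/32$, condition~\eqref{eq:standing} holds in both cases if the $\eps$ of the theorem is small enough.

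(a) At most $t$ moves occur in $t$ steps, and $s>(1+\delta)\beta\sigma^2$. By~\eqref{eq:censor} and Proposition~\ref{prop:track}(a),
\[
\PP(T_s\le t)\le t\,e^{R-\beta b}+t\,e^{-c_\delta\beta^2n^2}.
\]
This is the claim for small enough $\eps$.

(b) Apply Proposition~\ref{prop:track}(b) with $\delta/2$, noting that $(1-\delta/2)\beta\sigma^2\ge s$. The target is then reached within $Kn$ moves, except with probability $e^{-c_{\delta/2}\beta^2n^2}$. By Lemma~\ref{lem:move}, every step is accepted with conditional probability at least $ce^{-\beta b}$. By Chernoff's inequality, $Kn$ moves take at most $CKne^{\beta b}$ steps, except with probability $e^{-cn}$.
\end{proof}

\section{Penalty Bounds: Comparison of Running Times}\label{sec:compare}

By~\eqref{eq:norm}, every $k$-subgraph has $p\binom k2+O(n^{3/2})$ edges, which exceeds $k-1$. The bounds of~\cite{KKP}, at the boundary values used in their experiments, therefore become
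\[
\text{T1: }\ \lambda=\eta=\frac{k-1}2,\qquad\qquad\text{T2: }\ \lambda=0,\quad\eta=k-1 .
\]
Their slacks are $\min\{pk,(1-p)(k-1)\}$ and $(1-p)(k-1)$. Any larger $\eta$ only increases the slack. Substituting into Corollary~\ref{cor:sharp} gives the exact benefit of the linear term in T1.

\begin{corollary}\label{cor:T}
If $s/(n\ln n)\to\infty$ and $s=o(n^{3/2})$, then, in probability,
\[
\ln t^*(s)=(1+o(1))\,\frac{2s}{\kappa(1-\kappa^2)\,n}\cdot
\begin{cases}1/\max\{p,1-p\}&\text{under T1,}\\ 1/p&\text{under T2.}\end{cases}
\]
\end{corollary}

Thus T1 multiplies the exponent of T2 by $p/(1-p)$ if $p<1/2$. For $p\ge1/2$ it gives no improvement to leading order, although it halves $\eta$.

The optimal saving is at most $\|W\|k/2=O(n^{3/2})$. A target $s_0=an^{3/2}$ with constant $a>0$ is therefore at least a constant fraction of the optimum.

\begin{corollary}\label{cor:fraction}
There are constants $a,c,C,C_0>0$ such that, with probability $1-o(1)$, every encoding with slack $b\ge b_0:=C_0\sqrt n$ is exact and satisfies
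\[
c\,\exp\bigl(c\min\{b/\sqrt n,\ n\}\bigr)\le t^*(an^{3/2})\le Cn\,\exp\bigl(Cb/\sqrt n\bigr).
\]
Among these encodings, $t^*(an^{3/2})$ is polynomial in $n$ if and only if $b=O(\sqrt n\ln n)$. For every $\eta\ge b_0$, the choice
\begin{equation}\label{eq:centered}
\lambda=p(k-1)+b_0-\eta
\end{equation}
is exact and gives $t^*(an^{3/2})=O(n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=1/2$ and $a=\eps$. Take $C_0\ge\eps^{-2}$, large enough also for Proposition~\ref{prop:exact}. Under~\eqref{eq:centered} we have $b_-=b_0$ and $b_+=p+2\eta-b_0\ge b_0$, so $b=b_0$.
\end{proof}

The lower bound applies in particular to finding an optimal solution. The penalties of Lasserre and of Gusmeroli and Wiegele (EXPEDIS) are evaluated for SkS in~\cite{KKP}. Both have $\lambda=0$. The former has $\eta=\frac32|E(G)|+1$. The latter has $\eta$ between the number of edges of a densest $k$-subgraph and $|E(G)|+1$. Both thus have slack $\Theta(n^2)$. Table~\ref{tab} collects the results.

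\begin{table}[htbp]
\centering
\caption{Steps needed by the best schedule to reach the saving $an^{3/2}$ on $G(n,p)$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Encoding & $\eta$ & Slack $b$ & Steps\\
\midrule
Lasserre, EXPEDIS & $\Theta(n^2)$ & $\Theta(n^2)$ & $\exp(\Omega(n))$\\
T2 & $k-1$ & $(1-p)(k-1)$ & $\exp(\Theta(\sqrt n))$\\
T1 & $(k-1)/2$ & $\min\{pk,(1-p)(k-1)\}$ & $\exp(\Theta(\sqrt n))$\\
Equation~\eqref{eq:centered} & any $\eta\ge C_0\sqrt n$ & $C_0\sqrt n$ & $O(n)$\\
\bottomrule
\end{tabular}
\end{table}

By~\eqref{eq:slack}, $b\le\eta+p/2$. A small $\eta$ thus forces a small slack, which agrees with the advice of~\cite{KKP} to keep $\eta$ small. The converse fails. The family~\eqref{eq:centered} includes an encoding with the same $\eta$ as T1. It also includes the purely quadratic encoding $\lambda=0$, $\eta=p(k-1)+b_0$, whose penalty exceeds that of T1 when $p\ge1/2$. For single-flip annealing it is enough that one of the two levels next to $k$ be cheap to visit.

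\section{Summary and Outlook}\label{sec:summary}

For SkS on dense random graphs, we have expressed the running time of single-flip annealing in terms of the slack of the encoding. In the range of Corollary~\ref{cor:sharp}, the exponent is $bs/\sigma^2$ to leading order, and no adaptive schedule improves on a constant temperature. For a small constant fraction of the optimal saving, the bounds T1 and T2 lower the cost from exponential to stretched exponential. Polynomial time requires a slack of order at most $\sqrt n\ln n$, which is compatible with exactness and with arbitrarily large quadratic penalties.

The results have three limits. First, the upper bounds reach only a small constant fraction of the optimal saving, and we make no claim about the time sufficient to find the optimum. Second, slacks below a constant multiple of $\sqrt n$ are not covered. These include the very small penalties at which the iterative method of~\cite{KKP} terminates. Third, the lower bound counts uniformly random single-flip proposals. It does not address swap moves, sequential sweeps, rejection-free implementations or quantum annealing. Whether the slack plays a similar role for a quantum annealer remains open.

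\end{document}
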